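# Exact Limits of Pilot Reuse for Broadcasting One Model under Coherence Disparity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), all devices download the same model, possibly to different depths. Karbalayghareh, Love and Brinton serve static and mobile devices together by superposing parameters on the pilots of the fastest device. This paper asks how much of one model can be delivered when coherence blocks have arbitrary lengths and offsets. For a single-antenna server, we prove that the fading downlink has the same degrees of freedom as a noiseless network in which each device loses one symbol per coherence block. If only static devices need the full model, the region is an explicit linear program. If they are served at full rate, the mobile devices get exactly the density of slots that survive a sieve by their block boundaries. For any number of antennas, we give a necessary and sufficient condition for all devices to reach their single-user limits together. Finally, once mobile devices may also need the full model, it is undecidable whether the trivial upper bounds can be met.

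## I. Introduction

A device that must learn its own channel loses one symbol per coherence block. Product superposition lets a slower device use that symbol. Karbalayghareh, Love and Brinton [1] apply this to the FL downlink: static devices receive the whole model, and dynamic devices receive the part that does not ride on pilots. The fastest device sets the pilot rate, and the coherence times are all different.

This differs from the usual broadcast problem, because the partial model must reach *every* dynamic device. A slot that is a pilot for one of them is a data slot for another. It is therefore unclear whether the fastest device really determines the overhead. We show that it does not. The overhead depends on how the arithmetic progressions of block boundaries intersect.

### A. Related Works

Li and Nosratinia [3] introduced product superposition for one static and one dynamic receiver, with partial results for degraded message sets. Fadel and Nosratinia treated many receivers with private messages [4], [5]. Their schemes cover general coherence times, and their inner and outer bounds meet in special cases. The sequel [2] to [1] adds the uplink and again sets the pilot density by the fastest device. Layered model broadcast also appears in [6]. We know of no earlier exact region for a layered message and many dynamic devices with non-nested blocks.

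The noiseless network that arises below is a combination network. Its capacity is known for two nested messages when at most three receivers want only the first [7], and for three receivers with three nested messages [8]. Our results allow any number of devices.

Encoding entropy functions in networks goes back to Chan and Grant [9]. Our undecidability result rests on Yashfe's theorem [10]. Uncomputability is also known for Gaussian networks with prescribed gains [11]. Here the only freedom is in the lengths and offsets of Rayleigh fading blocks.

### B. Contributions

- We reduce the downlink to an erasure network, with a converse covering all codes (Theorem 1).
- For one antenna, we find the exact region under the demands of [1]. We also solve the case of arbitrarily many layers when static devices receive at full rate (Theorem 2).
- For any number of antennas, we determine exactly when coherence disparity costs nothing (Theorem 3).
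- We show that the general two-layer problem is undecidable, even with pairwise distinct coherence times (Theorem 4).

## II. System Model

### A. Channel Model

A parameter server (PS) with $M$ antennas serves single-antenna devices through

$$y_k(t)=h_k(t)^Hx(t)+z_k(t),\qquad \frac1n\sum_{t=1}^n\mathbb E\|x(t)\|^2\le\rho ,$$

with independent $\mathcal{CN}(0,1)$ noise. A *static* device has a fixed nonzero channel known to everyone. A *dynamic* device has a channel $\mathcal{CN}(0,I_M)$ known to no one. It is redrawn independently at the slots $t\equiv o_k \pmod{T_k}$, where $T_k\ge2$. The integers $T_k,o_k$ are public, and at least one device is dynamic.

Let $N$ be a common multiple of the $T_k$, and put $\Omega=\mathbb Z_N$ and $\mu(A)=|A|/N$. The *boundary set* of device $k$ and its complement are

$$B_k=\{t\in\Omega: t\equiv o_k \bmod T_k\},\qquad S_k=\Omega\setminus B_k .$$

For a static device, set $T_k=\infty$ and $B_k=\emptyset$. Logarithms are natural.

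### B. Model Demands

The encoded model $W=(W_1,\dots,W_J)$ consists of independent uniform layers, such as groups of parameters or bit planes. The input is a function of $W$. Device $k$ must decode a prefix $W^{(k)}=(W_1,\dots,W_{j_k})$ with vanishing error probability.

Layer sizes $\lambda_j\geq 0$ are *achievable* if there are achievable rates with $R_j/\log\rho\to\lambda_j$ along some sequence $\rho\to\infty$. The *demand* of device $k$ is $d_k=\lambda_1+\dots+\lambda_{j_k}$. Any vector of demands defines layers, by cutting the model at its distinct values.

The single-user bound is $d_k\le1-1/T_k$ [12]. A device with equality is *at its limit*.

A *two-layer demand* has a nonempty set $\mathcal F$ of full-model devices with demand $d+d'$. All other devices have demand $d$.

### C. Baseline Transmission Scheme

In [1], $\mathcal F$ is the set of static devices. The first $M$ slots of each block of the fastest device carry superposed pilots. For $M=1$, this targets $(d,d')=(1-1/T_{\min},\,1/T_{\min})$. A device whose channel changes inside such a block loses its reference, and [1, Remark 2] suggests moving or adding pilots. Theorem 2 gives the least possible cost of any such repair when $M=1$.

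## III. Communication Protocol and Erasure Equivalence

### A. Downlink Signaling: Differential Product Superposition

Fix a unit vector $v$ that is not orthogonal to any static channel. For an integer $Q$, let $\mathbb G=\mathbb Z_Q^2$ and

$$\psi(a,\phi)=\exp\big((-a+2\pi i\phi)/Q\big),\qquad 0\le a,\phi<Q .$$

To convey symbols $c_t\in\mathbb G$, the PS sends

$$x(t)=\sqrt\rho\,\psi(s_t)\,v,\qquad s_t=s_{t-1}+c_t. \tag{1}$$

This is differential modulation [13] in both phase and log-amplitude. Each slot acts as the pilot for the next one. Device $k$ reads $c_t$ from $y_k(t)/y_k(t-1)$ unless $t$ is one of its boundaries.

**Lemma 1.** *Suppose that for every $\epsilon>0$ there are $\Lambda>0$ and finite-valued variables $U_1,\dots,U_J$ and $(C_t)_{t\in\Omega}$ with $H(C_t)\le(1+\epsilon)\Lambda$ and*

$$I(U_j;C_{S_k}\mid U_1,\dots,U_{j-1})\ge(N\lambda_j-\epsilon)\Lambda\quad\text{whenever } j\le j_k .$$

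*Then the demand is achievable for every $M$.*

*Proof:* See Appendix A.

### B. The Erasure Network

Call a demand *erasure-feasible* if, for every $\epsilon>0$, there are $\Lambda>0$, independent finite-valued $W_1,\dots,W_J$, and functions $(C_t)_{t\in\Omega}$ of them, such that

$$H(C_t)\le(1+\epsilon)\Lambda,\qquad |H(W_j)-N\lambda_j\Lambda|\le\epsilon\Lambda,\qquad H(W^{(k)}\mid C_{S_k})\le\epsilon\Lambda . \tag{2}$$

This describes a network with one noiseless link per slot, where device $k$ misses the links in $B_k$. Let $B_*$ be the intersection of the boundary sets of the dynamic devices.

**Theorem 1.** *Every erasure-feasible demand is achievable. Conversely, an achievable demand is erasure-feasible if either*

1. *$M=1$; or*
2. *every slot outside $B_*$ lies in $S_k$ for some dynamic device $k$ at its limit.*

*Proof:* See Appendix A.

In the first case, power control and silent slots add nothing to (1). In the second, the devices at their limits force the beam to stay nearly fixed, so extra antennas add nothing either.

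## IV. Degrees-of-Freedom Analysis

### A. Preliminaries

A set function $f$ is *almost entropic* if it is a limit of functions $A\mapsto\gamma H(Z_A)$, with $\gamma>0$ and finite-valued $Z_t$. These functions form a closed convex cone of polymatroids [16]. The cone contains all conditional entropy functions, since those are mixtures of entropy functions.

If $f(\{t\})\le1$ for all $t$, we may take every $Z_t$ in one finite abelian group $\mathbb H$, with $\gamma=1/\log|\mathbb H|$. To do so, take many independent copies and compress each coordinate separately.

**Proposition 1.** *A two-layer demand is erasure-feasible if and only if some almost entropic $f$ on $\Omega$, with $f(\{t\})\le1$ for all $t$, satisfies*

$$f(S_k)=f(\Omega)=Nd'\quad(k\in\mathcal F),\qquad f(S_k)\le|S_k|-Nd\quad(\text{all }k). \tag{3}$$

*Proof:* See Appendix B.

### B. Full Model at the Static Devices

**Theorem 2.** *Let $M=1$, and let at least one device be static.*

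*(a) If $\mathcal F$ is the set of static devices, then $(d,d')$ is achievable if and only if some $\alpha\in[0,1]^\Omega$ satisfies*

$$\sum_{t\in\Omega}\alpha_t=Nd',\qquad \sum_{t\in S_k}(1-\alpha_t)\ge Nd\quad\text{for every dynamic }k. \tag{4}$$

*(b) If the static devices demand $1$, then arbitrary dynamic demands are achievable if and only if, for every dynamic $k$,*

$$d_k\le 1-\mu\Big(\bigcup_{i:\,d_i\ge d_k}B_i\Big). \tag{5}$$

*Proof:* See Appendix B.

In (4), $\alpha_t$ is the share of slot $t$ given to the second layer. In (5), a device pays for its own boundaries and for those of every device that receives at least as much.

**Corollary 1.** *Let $M=1$ and serve the static devices at full rate. The largest demand common to all dynamic devices is*

$$d^*=1-\mu\Big(\bigcup_kB_k\Big).$$

*In particular:*

- *The baseline value $1-1/T_{\min}$ is attained if and only if every $B_k$ lies in the boundary set of a fastest device.*
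- *For pairwise coprime coherence times, $d^*=\prod_k(1-1/T_k)$. For any coherence times, this product is the mean of $d^*$ over independent uniform offsets.*
- *$d^*=0$ if and only if the classes $o_k \bmod T_k$ form a covering system of the integers.*

This follows from (5) and the Chinese remainder theorem.

**Remark 1.** For $M>1$, the regions (4) and (5) remain achievable. We prove that they are optimal only where the second condition of Theorem 1 holds. The next two theorems hold for every $M$.

### C. Every Device at Its Own Limit

**Theorem 3.** *For every $M$, the demands $d_k=1-1/T_k$ are simultaneously achievable if and only if*

$$\mu\Big(B_k\cup\bigcap_{i:\,T_i\le T_j}B_i\Big)\ge\frac1{T_j}\qquad\text{for all devices } j,k. \tag{6}$$

*If a static device is present, this holds exactly when the boundary sets are totally ordered by inclusion.*

*Proof:* See Appendix B.

So with a static device, disparity is free only for aligned blocks whose lengths form a divisibility chain. Without one, there are other free configurations.

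### D. Full Model at Dynamic Devices

For two layers, the single-user bounds give the *corner demand*

$$d=\min_{k\notin\mathcal F}(1-1/T_k),\qquad d+d'=\min_{k\in\mathcal F}(1-1/T_k).$$

**Theorem 4.** *Fix any $M$. No algorithm decides, from the integers $(T_k,o_k)$ and the set $\mathcal F$, whether the corner demand is achievable. This holds even for pairwise distinct coherence times.*

*Proof:* See Appendix C.

Hence no computable linear program extends (4) to arbitrary $\mathcal F$.

## V. Numerical Examples

The values in the table are exact consequences of Theorem 2, with $M=1$ and a static device present. The last column is the largest second layer when the fastest device is at its limit.

| Coherence times | Offsets | $1-1/T_{\min}$ | $d^*$ | Largest $d'$ |
|---|---|---|---|---|
| 10, 20 | 0, 0 | 9/10 | 9/10 | 1/10 |
| 10, 20 | 0, 5 | 9/10 | 17/20 | 1/20 |
| 10, 11 | any | 9/10 | 9/11 | 1/55 |

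For two dynamic devices with $T_2\le T_1$, (4) gives the last column as $1/T_2-\mu(B_1\setminus B_2)$. In the third row, adding one *slower* device removes more than 80% of the pilot-reuse gain.

Coherence times $2,3,4,6,12$ give $d^*=1/3$ with zero offsets. With offsets $0,0,1,5,7$ they form Erdős's covering system, and $d^*=0$. Distinct moduli that all exceed $616000$ never cover the integers [18], [19]. Distinct coherence times above this value therefore always give $d^*>0$.

Next, take one device for each coherence time in $(T,2T]$. The baseline suggests a loss of about $1/T$.

- With random offsets, the mean of $d^*$ is exactly $1/2$, for every integer $T$.
- With zero offsets, $1-d^*$ is the density of integers having a divisor in $(T,2T]$. Ford's theorem [20] gives $1-d^*\asymp(\log T)^{-\delta}(\log\log T)^{-3/2}$, where $\delta=1-(1+\log\log2)/\log2\approx0.086$.

Finally, consider three dynamic devices, no static device, and any $M$. Coherence times $2,3,5$ satisfy (6). Coherence times $2,3,7$ do not, because $2/7<1/3$.

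## VI. Conclusion

When one model is broadcast, pilot overhead depends on the boundary sets of all devices together. For one antenna and the demands of [1], the optimum is a linear program. For any number of antennas, the loss-free configurations have an explicit description, while the general two-layer problem is undecidable. Whether (4) is optimal everywhere for $M>1$ is not settled here.

## Appendix A: Proofs of Lemma 1 and Theorem 1

### A. Achievability

Fix $\epsilon$ and use (1) with $Q=\lfloor\rho^{(1-\epsilon)/2}\rfloor$. The map $\psi$ embeds $\mathbb G$ homomorphically in $\mathbb C^\times/\mathrm e^{\mathbb Z}$, with spacing at least $1/Q$ in logarithmic coordinates.

At a non-boundary slot, $y_k(t)/y_k(t-1)$ equals $\psi(c_t)$ in this quotient, up to a relative error that is $O(\rho^{-1/2})$ in probability. Nearest-point detection of $c_t$ thus fails with probability tending to zero, uniformly in the symbols.

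Use frames of $m+1$ periods of length $N$. The first period is silent except for its last slot, which carries $s_t=0$. No fading block meets the used slots of two frames, so the detected frames form a discrete memoryless broadcast channel.

In each of the other $m$ periods, draw $u=\lfloor\log|\mathbb G|/((1+2\epsilon)\Lambda)\rfloor$ independent copies of $(U,C)$. Compress the $u$ copies of $C_t$ into one symbol of $\mathbb G$, with error probability tending to zero as $\rho\to\infty$.

By Fano's inequality, device $k$ knows all copies of $C_{S_k}$ in a frame up to entropy $o(\log\rho)$. Superposition coding with successive decoding [15] then delivers layer $j$ at

$$mu(N\lambda_j-\epsilon)\Lambda-o(\log\rho)$$

nats per frame. Divide by $(m+1)N\log\rho$, and let $\rho\to\infty$, then $m\to\infty$ and $\epsilon\to0$. This proves Lemma 1. Taking $U_j=W_j$ in (2) gives the first claim of Theorem 1.

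### B. Extracting an Erasure Code

Take any code of length $n$, padded to a multiple of $N$. Implied constants below depend on neither the code nor $\rho$, and $o(n)$ refers to fixed $\rho$. The $\log\log\rho$ cost of revealing magnitudes is familiar from noncoherent capacity bounds [14].

Write $x(t)=\xi_tv_t$, with $\|v_t\|=1$ and phases chosen so that $v_{t-1}^Hv_t\ge0$. Keep $v_t=v_{t-1}$ when $x(t)=0$. Define

$$\Delta_t=\log(1+\rho\|v_t-v_{t-1}\|^2),\qquad \Delta(A)=\sum_{t\le n:\ t\bmod N\in A}\mathbb E\Delta_t .$$

For $M=1$, take $v_t=1$, so that $\Delta=0$.

Let $Q=\lceil\sqrt\rho\rceil$. Round $\xi_t$ to $\tilde\xi_t=\exp((a_t+2\pi i\phi_t)/Q)$, with integers $a_t\ge0$ and $0\le\phi_t<Q$. The modulus is rounded down, and $\tilde\xi_t=1$ if $|\xi_t|\le1$. Then $|\xi_t-\tilde\xi_t|=O(1+|\xi_t|/Q)$. With $a_0=\phi_0=0$, put

$$c_t=(a_t-a_{t-1},\ \phi_t-\phi_{t-1})\bmod Q,\qquad \ell_t=\lfloor a_t/Q\rfloor .$$

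Let $\Theta$ list all $\ell_t$ and all $\lfloor(a_t-a_{t-1})/Q\rfloor$. Then $(c_t,\Theta)$ determines $\tilde\xi_t/\tilde\xi_{t-1}$.

The time average of $\mathbb E\ell_t$ is $O(\log\rho)$. A nonnegative integer variable with mean $\bar\ell$ has entropy at most $1+\log(1+\bar\ell)$. Given $\ell_{t-1}$ and $\ell_t$, the other entry of $\Theta$ at time $t$ takes at most two values. Hence $H(\Theta)=O(n\log\log\rho)$.

For $t\in\Omega$, let $C_t$ collect the $c_s$ with $s\equiv t \bmod N$. Set $\Lambda=(n/N)\log\rho$. The first two conditions in (2) hold for large $\rho$. It remains to check the third.

*Dynamic devices.* For a block of device $k$ starting at slot $b$, with channel $h$, define the virtual channel

$$G_b=h^Hv_b\,\tilde\xi_b\,\mathrm e^{-\ell_b}.$$

Given $W$, the $G_b$ are independent centered Gaussians with variances in $[1,\mathrm e^2]$. Therefore $I(W;G\mid\Theta,C_{S_k})\le2n$.

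For $t$ in this block, $\tilde y(t)=G_b\mathrm e^{\ell_b}\tilde\xi_t/\tilde\xi_b$ is a function of $(G,\Theta,C_{S_k})$. The residual is

$$\eta_t=y_k(t)-\tilde y(t)=h^H(v_t-v_b)\xi_t+h^Hv_b(\xi_t-\tilde\xi_t)+z_k(t).$$

It satisfies

$$\mathbb E\big[|\eta_t|^2\mid W\big]=O\Big(\big(1+\|x(t)\|^2/\rho\big)\prod_{b<s\le t}\mathrm e^{\Delta_s}\Big).$$

Comparison with the density $\pi^{-1}(1+|\eta|^2)^{-2}$ bounds the differential entropy of $\eta_t$ by $\log\pi+2\mathbb E\log(1+|\eta_t|^2)$. By Jensen's inequality, this is at most

$$O(1)+2\mathbb E\|x(t)\|^2/\rho+2\sum_{b<s\le t}\mathbb E\Delta_s .$$

Given $(W,G)$, the residuals have differential entropy at least that of the noise. So $I(W;\eta\mid G,\Theta,C_{S_k})=O(n+\Delta(S_k))$.

Adding the contributions of $\Theta$, $G$ and $\eta$, and using Fano's inequality,

$$H(W^{(k)}\mid C_{S_k})\le o(n)+I(W;y_k\mid C_{S_k})\le o(n)+O\big(n\log\log\rho+\Delta(S_k)\big). \tag{7}$$

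*Static devices.* It suffices to treat one with the largest demand, since all of them see every link in (2). Fix an integer $m$. Cut time at the slots of $B_*$ and at the slots congruent to $1$ modulo $m$.

On a piece starting at $b$, define $G_b$ as above and round it to $\tilde G_b\in Q^{-1}\mathbb Z[i]$. It takes $O(\rho)$ values. Using $\tilde G_b$ changes $\tilde y(t)$ by $O(|\tilde\xi_t|/Q)$, so the residual bound persists.

If $b\in B_*$, store $\tilde G_b$ in place of $c_b$. No dynamic device reads that symbol, and the first condition in (2) still holds. Reveal the remaining $\tilde G_b$ as side information. The same calculation gives

$$H(W^{(k)}\mid C_\Omega)\le(n/m+1)(\log\rho+O(1))+o(n)+O_m\big(n\log\log\rho+\Delta(\Omega\setminus B_*)\big). \tag{8}$$

Suppose that $\Delta(\Omega\setminus B_*)=n\,o(\log\rho)$. Then (7) and (8) give (2), on choosing $m$, then $\rho$, then $n$ large. This settles $M=1$.

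### C. A Device at Its Limit Fixes the Beam

It remains to show that $\Delta(S_k)=n\,o(\log\rho)$ for a dynamic device at its limit. Let $R$ be its total rate, $T=T_k$ and $p_t=\|x(t)\|^2$. Conditioning on $\ell_t$ bounds the differential entropy of $y_k(t)$ by $H(\ell_t)+\mathbb E\log(1+p_t)+O(1)$.

Let $X$ denote the input matrix of a block. The two incomplete blocks contribute $o(n)$, so Fano's inequality gives

$$nR\le\sum_{\text{blocks}}\mathbb E\Big[\sum_s\log(1+p_s)-\log\det(I+X^HX)\Big]+O(n\log\log\rho)+o(n).$$

Let $t$ be any slot of a block other than its first, and put $\sigma=1-|v_{t-1}^Hv_t|^2$. Then $\sigma\ge\|v_t-v_{t-1}\|^2/2$. Since $I+X^HX\succeq I$, its determinant is at least its principal minor at $\{t-1,t\}$:

$$\det(I+X^HX)\ge1+p_{t-1}+p_t+p_{t-1}p_t\sigma\ge(1+p_t)(1+p_{t-1}\sigma).$$

The ratio $(1+p)/(1+p\sigma)$ increases with $p$, so it is at most $(1+p+\rho)/(1+\rho\sigma)$. The bracket above is therefore at most

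$$\sum_{s\ne t}\log(1+\rho+p_s)-\log(1+\rho\sigma)\le(T-1)\log\rho-\Delta_t+O(1)+\sum_sp_s/\rho .$$

Average over the $T-1$ choices of $t$ and sum over blocks. This yields

$$\frac{\Delta(S_k)}{T-1}\le n\big[(1-1/T)\log\rho-R+O(\log\log\rho)\big]+o(n).$$

The right side is $n\,o(\log\rho)$ when the device is at its limit. Under the second condition of Theorem 1, such sets $S_k$ cover $\Omega\setminus B_*$. ∎

## Appendix B: Proofs of Proposition 1 and Theorems 2 and 3

In the converses, entropies are in units of $\Lambda$, and terms $O(\epsilon)$ are omitted.

### A. Proposition 1

Given (2), let $f(A)$ be a subsequential limit of $H(C_A\mid W_1)$ as $\epsilon\to0$. Then $f(\Omega)\le H(W_2)=Nd'$. For $k\in\mathcal F$, decodability gives $f(S_k)\ge Nd'$. For every $k$,

$$Nd\le I(W_1;C_{S_k})\le|S_k|-f(S_k).$$

Conversely, approximate $f$ by variables $Z_t\in\mathbb H$, and set $\Lambda=\log|\mathbb H|$. Let $U_1$ be uniform on $\mathbb H^\Omega$ and independent of $U_2=Z$. Put $C=U_1+Z$. In nats,

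$$I(U_1;C_{S_k})=|S_k|\Lambda-H(Z_{S_k}),\qquad I(U_2;C_{S_k}\mid U_1)=H(Z_{S_k}).$$

By (3) and Lemma 1, the demand is achievable with $M=1$. By Theorem 1, it is erasure-feasible. ∎

### B. Theorem 2

(a) Given $f$ as in (3), use the greedy vector of Edmonds [17]:

$$\alpha_t=f(\{0,\dots,t\})-f(\{0,\dots,t-1\}).$$

Submodularity gives $0\le\alpha_t\le1$ and $\sum_{t\in A}\alpha_t\le f(A)$, with equality for $A=\Omega$. This yields (4).

Conversely, $f(A)=\sum_{t\in A}\alpha_t$ is almost entropic. It satisfies (3) for the dynamic devices. For the static devices, note that $f(\Omega)\le f(S_k)+|B_k|\le N-Nd$ for any dynamic $k$.

(b) A static device decodes $N$ units, so $H(C_\Omega)\ge N$. Hence $H(C_t\mid C_{\Omega\setminus t})\ge1$ for every $t$.

Let $D$ be the union in (5). If $t\in D$, some device recovers $W^{(k)}$ without $C_t$. Thus $H(C_t\mid C_{\Omega\setminus t},W^{(k)})\ge1$. The chain rule gives

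$$|D|\le H(C_\Omega\mid W^{(k)})\le N-Nd_k .$$

For achievability, give each slot $u$ bits, with $u$ large. The sets $A_k=\bigcap_{i:\,d_i\ge d_k}S_i$ grow with $d_k$, and (5) says that $|A_k|\ge Nd_k$. Place the model bits in order, without coding, so that the first $\lfloor Nd_ku\rfloor$ lie in $A_k$ for every $k$. This gives (2). ∎

### C. Theorem 3

All dynamic devices are at their limits, so Theorem 1 applies for every $M$. Taking complements, (6) reads

$$\Big|S_k\cap\bigcup_{i:\,T_i\le T_j}S_i\Big|\le|S_j| . \tag{9}$$

*Necessity.* For each device, $|S_i|=H(W^{(i)})\le H(C_{S_i})\le|S_i|$. It follows that $H(C_{S_i}\mid W^{(i)})=0$, and that $H(C_A)=|A|$ for all $A\subseteq S_i$.

Let $A$ be the set on the left of (9). It lies in $S_k$. Moreover $C_A$ is determined by $W^{(j)}$, which contains $W^{(i)}$ whenever $T_i\le T_j$. Hence $|A|=H(C_A)\le|S_j|$.

*Sufficiency.* Write the model as symbols of a large finite field, of which device $k$ wants the first $|S_k|$. Put $m(t)=\min\{|S_i|:t\in S_i\}$. Let $C_t$ be a linear combination of the first $m(t)$ symbols, with indeterminate coefficients. Slots that no device sees carry zero.

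Device $k$ sees a square system whose row $t$ occupies the first $m(t)$ columns. By (9), for every $m$ at most $m$ of its rows have $m(t)\le m$. After sorting the rows by $m(t)$, the diagonal therefore consists of distinct indeterminates, and the determinant is a nonzero polynomial. Over a large field, one choice of coefficients makes all these determinants nonzero.

Finally, for static $k$, condition (6) says that $B_j\subseteq B_i$ whenever $T_i\le T_j$. This nesting implies (6) for every $k$. ∎

## Appendix C: Proof of Theorem 4

Yashfe [10] proved that no algorithm decides whether the rank function of a given finite matroid is almost entropic. From a matroid $\mathsf M$, we compute a system whose corner demand is achievable exactly when $\mathsf M$ is almost entropic. Deleting coloops does not affect this property, so assume that $\mathsf M$ is nonempty and has none.

### A. Constraints on a Grid

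Let $\mathsf D$ be the dual of $\mathsf M$ with one coloop $\infty$ added. It is loopless, with ground set $E$ and rank $\kappa+1\ge2$. List its bases and hyperplanes as $A_1,\dots,A_m$.

**Lemma 2.** *Let $g$ be a polymatroid on $E$ with $g(\{e\})\le1$ for all $e$. If $g(A)=|A|$ on bases and $g(A)\le\kappa$ on hyperplanes, then $g$ is the rank function of $\mathsf D$.*

*Proof:* By subadditivity, $g(A)=|A|$ on independent sets, so $g$ is at least the rank. Since $E\setminus\{\infty\}$ is a hyperplane, $g(E)\le\kappa+1$.

A flat of rank $i<\kappa$ is the intersection of two flats of rank $i+1$ whose union has rank $i+2$. By downward induction and submodularity, its value is at most $2(i+1)-(i+2)=i$. Every set lies in a flat of the same rank. ∎

Choose distinct odd primes $p_1\ge|E|$, $p_2\ge m$ and $p_3$. Regard $E$ as a subset of $\mathbb Z_{p_1}$, and the indices $z\le m$ as elements of $\mathbb Z_{p_2}$. In the grid $\mathbb Z_{p_1}\times\mathbb Z_{p_2}\times\mathbb Z_{p_3}$, *mark* the points $(e,z,0)$ and $(e,z,1)$ for each $e\in A_z$.

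We use two families of sets.

- *Capped lines $L$.* The lines $(e,*,0)$ for $e\in E$, and $(e,z,*)$ for $e\in A_z$, have cap $\kappa_L=1$. The lines $(*,z,1)$ with $A_z$ a hyperplane have cap $\kappa_L=\kappa$.
- *Free sets $I$.* These are the marked singletons, and the lines $(*,z,1)$ with $A_z$ a basis.

### B. Choosing the Coherence Times

Put $\kappa(p_1)=\kappa$ and $\kappa(p_2)=\kappa(p_3)=1$. For each capped line $L$ in turn, choose a new odd prime $q_L$. Set $\kappa(q_L)=\kappa_L$ and $s_L=|L|q_L$. We require

$$p\nmid\kappa(p)-\kappa_L+s_L\quad\text{for every chosen prime }p\nmid s_L . \tag{10}$$

For an earlier prime $p$, this excludes one residue class of $q_L$ modulo $p$. Since $p\ge3$, Dirichlet's theorem supplies a valid $q_L$. For a later prime, it suffices to take $p>s_L+\kappa$, because $s_L>\kappa_L$.

Number the free sets from $1$, and give the $j$th the order $n_I=2^j|I|$. By the Chinese remainder theorem, choose $r$ with $r\equiv\kappa(p)\pmod p$ for all chosen primes. Take $r$ larger than $p_1p_2p_3$ and all $n_I$. Put

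$$n_L=r-\kappa_L+s_L .$$

Choose one more prime $q_0$, larger than all previous primes and all $n_L$. Let $n_0$ be the product of all the primes, including $q_0$. By (10),

$$\gcd(n_L,n_0)=s_L,\qquad\gcd(n_I,n_0)=|I|,\qquad n_I<r<n_L<n_0 . \tag{11}$$

Let $N$ be twice the least common multiple of $n_0$, $r$ and all $n_L,n_I$. Let $P\subset\mathbb Z_N$ be the subgroup of order $n_0$. It is a product of cyclic groups of prime order, and we identify the grid with its subgroup of order $p_1p_2p_3$.

A coset of size $n'$ in $\mathbb Z_N$ is the boundary set of a device with coherence time $N/n'$. Create devices as follows.

- *Outside $\mathcal F$:* the set $P$, and for each $L$ the coset of size $n_L$ containing $L$.
- *In $\mathcal F$:* for each $I$ the coset of size $n_I$ containing $I$, and the coset of size $r$ containing $1$.

The coherence times are distinct, by (11) and the powers of two in the $n_I$. The corner demand is $Nd=N-n_0$ and $Nd'=n_0-r$.

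The devices with boundary sets of sizes $n_0$ and $r$ are then at their limits. Their boundaries consist of even and odd slots, respectively. So Theorem 1 applies for every $M$, and achievability is equivalent to (3).

### C. The Dual Conditions

Given $f$, define its dual

$$g(A)=|A|-f(\Omega)+f(\Omega\setminus A).$$

This is a polymatroid with $g(\{t\})\le1$. Condition (3) says that $f(\Omega)=n_0-r$, that $g(B_k)\le r$ for all $k$, and that $g(B_k)=|B_k|$ for $k\in\mathcal F$.

For the device $P$, this means $f(\Omega\setminus P)=0$, and hence

$$g(A)=g(A\cap P)+|A\setminus P|,\qquad g(P)=r. \tag{12}$$

By (11), the boundary set attached to $I$ meets $P$ in exactly $I$. The boundary set attached to $L$ meets $P$ in $\hat L$, the sum of $L$ and the subgroup of order $q_L$. Given (12), the remaining conditions are therefore

$$g(\hat L)\le r-(n_L-s_L)=\kappa_L,\qquad g(I)=|I| . \tag{13}$$

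*If the corner is achievable, then $\mathsf M$ is almost entropic.* Every marked point has $g=1$. The lines with cap $1$ force all marked points with the same first coordinate to be parallel, so they are interchangeable in $g$.

Choose one marked point for each $e\in E$, and call this set $R$. By (13) and Lemma 2, $g$ restricted to $R$ is the rank function of $\mathsf D$. For $A\subseteq R$,

$$f\big(A\cup(\Omega\setminus R)\big)-f(\Omega\setminus R)=|A|+g(R\setminus A)-g(R).$$

The left side is a limit of scaled conditional entropies, so it is almost entropic. The right side is the rank function of the dual of $\mathsf D$, which is $\mathsf M$ with a loop added.

*If $\mathsf M$ is almost entropic, then the corner is achievable.* Define a matroid $g$ on $\Omega$ as follows.

- Marked points are parallel copies of the corresponding elements of $\mathsf D$.
- Unmarked points on free lines are coloops, as are all points outside $P$.
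- Among the points of $P$ with nonzero $q_0$-coordinate, make just enough coloops that $g(P)=r$. This is possible because $p_1p_2p_3<r<q_0$.
- All other points are loops.

Each $\hat L$ then contains only the marked points of $L$ and loops. So (12) and (13) hold, and the dual matroid $f$ satisfies (3).

The matroid $f$ arises from $\mathsf M$ by adding loops and coloops and by series extensions. Loops and coloops are represented by constants and by independent uniform variables. A series extension replaces $Z_e\in\mathbb H$ by the pair $(U,Z_e-U)$, with $U$ uniform and independent. Each operation preserves the almost entropic property. Proposition 1 and Theorem 1 complete the proof. ∎
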